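# A Step-Size Gap and the Speed-Up Limit of a Parallel-in-Time Gradient-Type Method for Time-Invariant Problems with Small Control Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deng and Heinkenschloss proved that their parallel-in-time gradient-type method converges for sufficiently small constant step sizes. They left open which step sizes are admissible and which convergence rates are attainable. We study both questions for backward Euler discretizations of a fixed finite-dimensional time-invariant system $(A,B,C)$ with nonzero transfer function. The control cost $\beta$ is small, the time step is at most $\sqrt\beta$, and the horizon $T\ge1$ is split into $N$ equal subintervals. For every such system the method fails to converge for step sizes between constant multiples of $T/N$ and $T/(N\beta^2)$. If $CB=0$, it fails for all larger steps as well. For stable systems, the best asymptotic speed-up over the gradient method has exact order $\min\{N,T\}$ if $CB=0$ or if $N\beta^2/T$ is small. The second restriction is sharp. If $B$, $C$ and $CB$ have equal rank and an explicit damping condition holds, a second window of convergent step sizes opens when $N\beta^2$ passes a threshold, and the speed-up jumps to order $1/\beta$. For fixed $T$ and $\beta\to0$ we compute the threshold, the window and the optimal speed-up with their exact constants.

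**Key words** Optimal control, gradient method, parallel computation, lower bounds, transfer matrix

**AMS subject classifications** 49M05, 49M27, 65F10, 65Y05

## 1 Introduction

We determine how much speed-up the parallel-in-time gradient-type method of Deng and Heinkenschloss [3] can deliver on a time-invariant linear-quadratic problem with small control cost. The method assigns one time subinterval to each of $N$ processors. Every processor takes a local gradient step, using interface states and adjoints from the preceding iteration. Convergence is proved in [3] for sufficiently small step size $\alpha$. The experiments there show almost perfect speed-up up to $N\approx20$ for the horizon $T=8$, and up to $N\approx50$ for $T=16$. That paper closes by asking for quantitative information on the step size and on the spectral radius.

Fix a system $y'+Ay=Bu$ whose observation $Cy$ depends on the control. Let $T\ge1$, let the control cost $\beta$ be small, and use backward Euler steps of length at most $\sqrt\beta$ on equal subintervals. We prove three results.

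1. *A gap.* No step size between constant multiples of $T/N$ and $T/(N\beta^2)$ gives convergence. If $CB=0$, as for disjoint control and observation regions, no larger step does either. This holds for every system, not merely for a worst case.
2. *A speed-up limit.* For stable systems the optimal speed-up has order $\min\{N,T\}$, provided that $CB=0$ or that $N\beta^2/T$ is small.
3. *A second window.* Let $B$, $C$ and $CB$ have equal rank, and fix $T$. We find the exact asymptotics of the spectral radius for steps of order one when $N$ is at least of order $\beta^{-2}$. Under a damping condition the method converges again beyond the gap, once $N\beta^2$ exceeds an explicit threshold. Its rate per unit of parallel time then does not deteriorate as $\beta\to0$, although the condition number grows like $1/\beta$.

In particular, the set of convergent step sizes can be disconnected, and reducing the step size can destroy convergence.

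Earlier analyses of lagged gradient iterations mainly bound the step size from above. For one scalar delay the exact threshold goes back to Levin and May [6], and thresholds of this kind are used for pipelined training in [11]. Holanda and Cunha [4] describe lagged forward and adjoint passes by transport equations and obtain a sufficient stability condition in terms of the round-trip time. Bonazzoli, Haddar and Vu [2] give explicit sufficient step sizes for one-shot methods. Lu and Vanzan [7] prove weak scalability of a time-parallel Schwarz method that solves the subinterval control problems exactly. We know of no earlier result giving a gap for every system, the order of the speed-up, or the second window.

Our divergence proof adapts the normal-family argument for zeros of partition functions, which goes back to Yang and Lee [10] and is developed by Sokal [8]. The convergence proof combines averaging with exponential weights of the kind used for hyperbolic systems [1].

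Section 2 recalls the method and reduces its spectrum to a boundary value problem. Section 3 states and proves the results. Section 4 gives examples.

## 2 Parallel Gradient-Type Method

### 2.1 The Iteration and Its Speed-Up

Let $A\in\mathbb R^{n\times n}$, $B$, $C$ be real matrices with $CA^{r-1}B\ne0$ for some $r\ge1$, and let $r$ be the least such integer. Each of the $N$ subintervals has $M\ge1$ time steps. Put
$$K=NM,\qquad \tau=T/K,\qquad h=T/N,\qquad P=BB^T,\qquad Q=C^TC .$$
For given $y_0$, the problem is
$$\text{minimize }\ \frac12\sum_{k=0}^{K-1}\Big(|Cy_{k+1}-\hat y_{k+1}|^2+\beta|u_k|^2\Big)\quad\text{subject to}\quad (I+\tau A)y_{k+1}=y_k+\tau Bu_k+\tau b_k .$$
The customary factor $\tau$ in the objective would only rescale $\alpha$. Throughout we assume
$$T\ge1,\qquad \tau^2\le\beta\le\beta_0. \tag{2.1}$$
The small constant $\beta_0$ and the generic large constant $c$ depend only on $(A,B,C)$.

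Let $e_k=1$ if $M$ divides $k$, and $e_k=0$ otherwise. After a rescaling of the adjoint, the errors of Algorithm 2 in [3] satisfy $y_0^{(j)}=p_K^{(j)}=0$ and
$$\begin{aligned}
(I+\tau A)y^{(j)}_{k+1}&=y_k^{(j-e_k)}+\tau Bu_k^{(j)},\\
(I+\tau A^T)p^{(j)}_k&=p_{k+1}^{(j-e_{k+1})}+\tau Qy^{(j)}_{k+1},\\
u_k^{(j+1)}&=u_k^{(j)}-\alpha\big(\beta u_k^{(j)}+B^Tp_k^{(j)}\big).
\end{aligned}$$
With $\Phi=(I+\tau A)^{-1}$, let $\mathbf G(z)$ be the block lower triangular matrix with blocks
$$\mathbf G(z)_{kl}=\tau\,z^{\lfloor k/M\rfloor-\lfloor l/M\rfloor}\,C\Phi^{k-l+1}B,\qquad 0\le l\le k<K. \tag{2.2}$$
Set $\mathbf H(z)=\beta\mathbf I+\mathbf G(z)^T\mathbf G(z)$, where the transpose involves no conjugation. The coefficients of this polynomial are the matrices of the splitting [3, (3.10)]. Hence $\lambda\neq0$ is an eigenvalue of the companion matrix [3, (3.16)] if and only if
$$(\lambda-1)\mathbf I+\alpha\mathbf H(1/\lambda)\quad\text{is singular.} \tag{2.3}$$
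We denote the spectral radius of the companion matrix by $\rho(\alpha)$ and call $\alpha>0$ *convergent* if $\rho(\alpha)<1$.

Let $\mu$ and $L$ be the smallest and largest eigenvalues of the Hessian $\mathbf H(1)$. The serial gradient method with its best constant step has convergence factor $\rho_1=(L-\mu)/(L+\mu)$. We charge $1/N$ of a serial iteration for one parallel iteration and neglect communication. The speed-up is then
$$S(\alpha)=N\,\frac{\log\rho(\alpha)}{\log\rho_1},\qquad S=\sup\{S(\alpha):\rho(\alpha)<1\}.$$
This is the asymptotic version of the iteration-count speed-up plotted in [3, Figure 4.2].

Changing the argument of $z$ multiplies $\mathbf G(z)$ on both sides by diagonal unitary matrices. Therefore $\|\mathbf G(z)\|=\|\mathbf G(|z|)\|$.

**Lemma 2.1**

i. *If $x>0$ and $\alpha(\beta+\|\mathbf G(1/x)\|^2)\ge1+x$, then $\rho(\alpha)\ge x$. In particular, convergent steps satisfy $\alpha<2/L$.*

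ii. *With $\mu'=\beta+\tau^2\|C\Phi B\|^2$ we have $\beta\le\mu\le\mu'\le c\beta$ and $\rho(\alpha)\ge1-\alpha\mu'$.*

iii. *$L\ge1/c$.*

**Proof:** For real $\lambda$ the matrix in (2.3) is real symmetric.

i. It is negative definite as $\lambda\to-\infty$ and has a nonnegative eigenvalue at $\lambda=-x$.

ii. A vector supported on the last time step has Rayleigh quotient at most $\mu'$ for every $\mathbf H(z)$. Hence $\mu\le\mu'$. If $1-\alpha\mu'>0$, the matrix in (2.3) is not positive definite at $\lambda=1-\alpha\mu'$, whereas it is positive definite as $\lambda\to+\infty$.

iii. Identify vectors with step functions. As $\tau\to0$, the part of $\mathbf G(1)$ belonging to $[0,1]$ converges in Hilbert–Schmidt norm to the Volterra operator with kernel $Ce^{-(t-t')A}B$. This operator is nonzero. □

### 2.2 Interpretation as a Boundary Value Problem

For $m\in\mathbb C$ define the linear map $\Psi(y,p)=(y^+,p^+)$ on $\mathbb C^{2n}$ by
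$$y^+=\Phi(y-\tau mPp),\qquad p^+=(I+\tau A^T)p-\tau Qy^+ .$$
For $z=1/\lambda$ put
$$Z=\operatorname{diag}(zI,\lambda I),\qquad \Theta=Z\Psi^M,\qquad F=\det(\Theta^N)_{22},$$
where the subscript selects the lower right $n\times n$ block. Block diagonal similarity transformations of $\Theta$ leave $F$ unchanged. Finally, let
$$\mathcal H(s,m)=\begin{bmatrix}-sI-A&-mP\\-Q&sI+A^T\end{bmatrix}.$$

**Lemma 2.2**

i. *For $m\ne0$, the matrix $\mathbf I+m\mathbf G(z)^T\mathbf G(z)$ is singular if and only if $F=0$. Thus $\lambda\notin\{0,1-\alpha\beta\}$ is an eigenvalue if and only if $F=0$ for $m=\alpha/(\lambda-1+\alpha\beta)$.*

ii. *Let $\lambda=1+hs$, and let $\mathcal D$ be invertible and block diagonal. Suppose that $s$ and $\mathcal D\mathcal H(0,m)\mathcal D^{-1}$ are $O(\Omega)$, where $h\Omega\to0$. Then, uniformly in $M$,*
$$\mathcal D\Theta\mathcal D^{-1}=e^{h\mathcal K},\qquad \mathcal K=\mathcal D\mathcal H(s,m)\mathcal D^{-1}+O(h\Omega^2).$$

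**Proof:** i. Consider the boundary value problem $y_0=p_K=0$,
$$(I+\tau A)y_{k+1}=z^{e_k}y_k-\tau mPp_k,\qquad (I+\tau A^T)p_k=z^{e_{k+1}}p_{k+1}+\tau Qy_{k+1}.$$
The substitution $u_k=-mB^Tp_k$ maps its solutions bijectively onto the kernel of $\mathbf I+m\mathbf G(z)^T\mathbf G(z)$. The vector $(z^{e_k}y_k,p_k)$ is carried across one subinterval by $\Theta$. A nonzero solution therefore exists exactly when $\Theta^N$ maps a nonzero vector $(0,p)$ to a vector $(y,0)$.

ii. Split $\mathcal H(0,m)$ into four matrices $\mathcal H_{jk}$, each retaining one block. Then
$$\Psi=(I+\tau\mathcal H_{21})(I-\tau\mathcal H_{11})^{-1}(I+\tau\mathcal H_{22})(I+\tau\mathcal H_{12}).$$
Conjugating and multiplying out gives $\mathcal D\Theta\mathcal D^{-1}=I+h\mathcal D\mathcal H(s,m)\mathcal D^{-1}+O(h^2\Omega^2)$. Take the principal logarithm. □

## 3 Step Sizes and Speed-Up

### 3.1 Statement of the Results

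**Theorem 3.1** *There are $c$ and $\beta_0$, depending only on $(A,B,C)$, with the following property. If (2.1) holds and $\alpha>cT/N$ is convergent, then*
$$CB\ne0,\qquad \alpha\ge\frac{T}{cN\beta^2},\qquad \rho(\alpha)\ge e^{-cT/N}.$$

**Theorem 3.2** *Suppose that all eigenvalues of $A$ have positive real part. There are $c$ and $\beta_0$, depending only on $(A,B,C)$, such that (2.1) implies*
$$c^{-1}\min\{N,T\}\le S\le c\min\{N,T/\beta\}.$$
*If in addition $CB=0$ or $N\le T/(c\beta^2)$, then $S\le c\min\{N,T\}$.*

The third theorem requires two functions of the data. For a nonzero singular value $\sigma$ of $CB$, let the columns of $V_\sigma$ be an orthonormal basis of its right singular subspace. Put $U_\sigma=\sigma^{-1}CBV_\sigma$ and
$$A_\sigma=\sigma^{-1}U_\sigma^TCABV_\sigma,\qquad \gamma_\sigma=\lambda_{\min}\Big(\frac{A_\sigma+A_\sigma^T}2\Big),\qquad \Gamma(d)=\min_\sigma(\gamma_\sigma-d\sigma^2).$$
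For fixed $T$ and real $\eta$, let $\ell(\eta)$ be the squared $L^2(0,T)$ operator norm of
$$u\mapsto\int_0^te^{\eta(t-t')}Ce^{-(t-t')A}Bu(t')\,dt' .$$
This operator is entire in $\eta$, and its norm depends only on $\operatorname{Re}\eta$. By the three lines theorem $\log\ell$ is convex. Since $\ell(\eta)\to0$ as $\eta\to-\infty$, it follows that $\ell$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Hilbert–Schmidt convergence of the kernels (2.2) gives
$$\|\mathbf G(e^{h\eta})\|^2\to\ell(\eta)\quad\text{as }h\to0,\text{ locally uniformly in }\eta. \tag{3.1}$$
From now on we write
$$d=\frac h{2\alpha\beta^2},\qquad \omega=\beta^{-1/2}.$$

**Theorem 3.3** *Suppose that $\operatorname{rank}B=\operatorname{rank}C=\operatorname{rank}CB$. Fix $T$, and let $\beta\to0$ along a sequence of problems satisfying (2.1).*

i. *If $\alpha\to\alpha_0\in(0,\infty)$ and $d\to d_0\in[0,\infty)$, then*
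$$-h^{-1}\log\rho(\alpha)\ \to\ \min\big\{\Gamma(d_0),\ \ell^{-1}(2/\alpha_0)\big\}.$$

ii. *Suppose that all $\gamma_\sigma$ are positive and that $N\beta^2\to\nu\in[0,\infty]$. Put*
$$\nu_*=\frac{T\ell(0)}4\max_\sigma\frac{\sigma^2}{\gamma_\sigma}.$$
*If $\nu<\nu_*$, then $S$ stays bounded. If $\nu>\nu_*$, then*
$$\beta S\to\tfrac12\,T\,\ell(0)\,\eta_\nu,$$
*where $\eta_\nu>0$ is the unique solution of $\eta=\Gamma\big(T\ell(\eta)/(4\nu)\big)$.*

For $\nu_*<\nu<\infty$, part i identifies the second window as
$$\frac{\nu_*}{\nu}\cdot\frac2{\ell(0)}<\alpha<\frac2{\ell(0)}. \tag{3.2}$$
A fixed step inside this interval is convergent for small $\beta$. A fixed step outside its closure is not. The right endpoint is the limiting stability bound of the serial gradient method.

We prove Theorem 3.1 in Section 3.2 and Theorem 3.3 i in Section 3.3. The statements about $S$ follow in Section 3.4. Sequence indices are suppressed.

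### 3.2 Divergence Proof

For a square matrix $\mathcal K$, let $\chi(\mathcal K)=\sum\max\{\operatorname{Re}\kappa,0\}$, summed over its eigenvalues $\kappa$ with multiplicity. The next lemma shows that a branch point in the limit of $\chi$ forces a zero of $F$.

**Lemma 3.4** *Let $\mathcal U\subset\mathbb C$ be open and convex. Consider a sequence of numbers $T\ge1$, $\Lambda\to\infty$, $\chi_0\in\mathbb R$, and of $2n\times2n$ matrix functions $\mathcal K(w)$, such that $F(w)=\det(e^{T\mathcal K(w)})_{22}$ is holomorphic in $\mathcal U$. Assume the following.*

a. *Uniformly in $\mathcal U$, we have $\mathcal K=O(\Lambda^2)$ and $(\chi(\mathcal K)-\chi_0)/\Lambda\to\sum_j|\operatorname{Re}\sqrt{f_j}|$ for finitely many nonconstant holomorphic functions $f_j$.*

b. *For a fixed Hermitian matrix $J$ with diagonal blocks $-I$ and $I$, we eventually have $J\mathcal K+\mathcal K^*J\succeq0$ on a fixed disc in $\mathcal U$.*

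c. *The function $f_1$ has a simple zero $w_0\in\mathcal U$, and every $f_j$ that vanishes at $w_0$ is identical to $f_1$.*

*Then $F$ eventually has a zero in $\mathcal U$.*

**Proof:** The minor $F$ is an entry of $\bigwedge^ne^{T\mathcal K}=e^{T\mathcal K^{[n]}}$, where $\mathcal K^{[n]}$ is the additive compound matrix. Its norm is at most $n\|\mathcal K\|$, and its eigenvalues have real part at most $\chi(\mathcal K)$. A $q\times q$ matrix $X$ with spectral abscissa $a$ satisfies $\|e^X\|\le e^a(1+2\|X\|)^{q-1}$, by the Schur form bound in [9]. Hence
$$\log|F|\le T\chi(\mathcal K)+O(\log(T\Lambda))\quad\text{in }\mathcal U. \tag{3.3}$$

On the disc in b, write $(y_1,p_1)=e^{T\mathcal K}(y_0,p_0)$, $v_{\rm in}=(y_0,p_1)$ and $v_{\rm out}=(y_1,p_0)$. The form $x^*Jx$ does not decrease along $x'=\mathcal Kx$, so
$$|v_{\rm out}|^2\le|v_{\rm in}|^2+2\|J\|\,|v_{\rm in}|\,|v_{\rm out}|.$$
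Thus $|v_{\rm out}|=O(|v_{\rm in}|)$. The map $\mathcal R:(y_0,p_0)\mapsto v_{\rm in}$ is therefore invertible, and $(e^{T\mathcal K}-\xi I)\mathcal R^{-1}=O(1)$ for $|\xi|=1$. Since $\det\mathcal R=F$, we get $|\det(e^{T\mathcal K}-\xi I)|=O(|F|)$. By Jensen's formula, the logarithm of the left side has mean $T\chi(\mathcal K)$ over $|\xi|=1$. This proves
$$\log|F|\ge T\chi(\mathcal K)-O(1)\quad\text{on the disc.} \tag{3.4}$$

Suppose that $F$ has no zero in $\mathcal U$ along a subsequence. The functions $(\log|F|-T\chi_0)/(T\Lambda)$ are then harmonic. By (3.3) they are locally uniformly bounded above, and by (3.3) and (3.4) they converge on the disc to $\sum_j|\operatorname{Re}\sqrt{f_j}|$. Harnack's theorem gives a further subsequence that converges in $\mathcal U$ to $\operatorname{Re}\varphi$, with $\varphi$ holomorphic.

Shrink the disc so that no $f_j$ takes values in $(-\infty,0]$ there. On this disc $\varphi=\sum_j\sqrt{f_j}+\text{const}$, with principal roots. Continue this identity toward $w_0$ along a path that avoids the zeros of all $f_j$. By c, a positive integer multiple of $\sqrt{f_1}$ then extends holomorphically across $w_0$. This is impossible at a simple zero. □

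We apply the lemma at two different scales.

**Lemma 3.5** *Consider a sequence of convergent steps with $\beta\to0$ and $\alpha/h\to\infty$. Then $r=1$ and $d/\omega\to0$.*

**Proof:** By Lemma 2.1, $\alpha$ is bounded. Put $a=\alpha/h$ and define $\Lambda>0$ by
$$\Lambda^{2r}(\Lambda+a\beta)=a .$$
Then $\Lambda\to\infty$, and eventually $h\Lambda\le\alpha/\Lambda^2\to0$. Pass to a subsequence on which $\Lambda/(\Lambda+a\beta)\to\theta\in[0,1]$.

If $r=1$ and $\theta=0$, then $\Lambda^2\beta\to1$ and $d/\omega\sim\Lambda/(2a\beta)\to0$. It therefore suffices to exclude all other cases.

Let $\lambda=1+h\Lambda w$, with $w$ in a compact subset of the open right half-plane. Then $|\lambda|>1$ and
$$\Lambda^{-2r}m\to m_\infty(w)=(\theta w+1-\theta)^{-1}.$$
Let $\mathcal V_j$ be the sum of the ranges of $B,\dots,A^{j-1}B$ for $j<r$, with $\mathcal V_0=\{0\}$, and let $\mathcal V_r=\mathbb R^n$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j\ominus\mathcal V_{j-1}$, and put
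$$D=\sum_{j=1}^r\Lambda^j\Pi_j,\qquad A_\sharp=\sum_{j=1}^{r-1}\Pi_{j+1}A\Pi_j .$$
We have $A\mathcal V_j\subset\mathcal V_{j+1}$ for $j<r$ and $C\mathcal V_{r-1}=0$. Consequently
$$DAD^{-1}=\Lambda A_\sharp+O(1),\qquad DB=\Lambda B,\qquad CD^{-1}=\Lambda^{-r}C .$$
Lemma 2.2 with $\mathcal D=\operatorname{diag}(D,\Lambda^{2r+1}D^{-1})$ and $\Omega=\Lambda$ gives
$$\mathcal K/\Lambda\to\mathcal K_\infty(w)=\begin{bmatrix}-wI-A_\sharp&-m_\infty P\\-Q&wI+A_\sharp^T\end{bmatrix}.$$

The matrix $A_\sharp$ is nilpotent, and $C(xI+A_\sharp)^{-1}B=(-1)^{r-1}x^{-r}CA^{r-1}B$. Taking a Schur complement yields
$$\det(\kappa I-\mathcal K_\infty)=(\kappa^2-w^2)^n\prod_\sigma\Big(1+\frac{\sigma^2m_\infty}{(w^2-\kappa^2)^r}\Big).$$
The product runs over the nonzero singular values of $CA^{r-1}B$, with multiplicity. The eigenvalues of $\mathcal K_\infty$ are thus $\pm\sqrt{f_j}$, $j=1,\dots,n$. Each $f_j$ is either $w^2$ or
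$$w^2-\xi\,(\sigma^2m_\infty(w))^{1/r}\quad\text{with }\xi^r=-1, \tag{3.5}$$
where the principal root is used. Hypothesis a of Lemma 3.4 holds with $\chi_0=0$. Hypothesis b holds for $J=\operatorname{diag}(-I,I)$ on a unit disc with large real center.

For hypothesis c, fix $\sigma$. We claim that
$$w^{2r}(\theta w+1-\theta)+\sigma^2=0$$
has a root $w_0$ with positive real part. If $\theta=0$ and $r\ge2$, take $w_0=\sigma^{1/r}e^{i\pi/(2r)}$. If $\theta>0$, the reciprocals of the roots sum to zero, and one root is real and nonzero because the degree is odd. So the roots cannot all lie in the closed left half-plane.

Exactly one of the distinct functions (3.5) vanishes at $w_0$. Its derivative there is
$$w_0\Big(2+\frac{\theta w_0}{r(\theta w_0+1-\theta)}\Big),$$
which is nonzero because the fraction has modulus at most one. Apply Lemma 3.4 on a rectangle that contains $w_0$ and the disc and is compactly contained in the right half-plane. It produces an eigenvalue with $|\lambda|>1$, a contradiction. □

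For the second scale we change the state coordinates, which affects neither $\mathbf G(z)$ nor the numbers $\gamma_\sigma$. By the balancing theorem [12, Theorem 3.22], any two positive semidefinite matrices $P,Q$ can be transformed to
$$VPV^T=\operatorname{diag}(\Sigma_1,\Sigma_2,0,0),\qquad V^{-T}QV^{-1}=\operatorname{diag}(\Sigma_1,0,\Sigma_3,0), \tag{3.6}$$
with $V$ invertible and the $\Sigma_j$ positive diagonal. For real data $V$ is real. We use these coordinates until the end of Section 3.3.

The rows of $B$ are now mutually orthogonal, and so are the columns of $C$. It follows that $\Sigma_1$ lists the nonzero singular values of $CB$. Taking the normalized rows and columns as singular vectors shows that $A_\sigma$ is the principal submatrix of $A$ on the coordinates where $\Sigma_1$ equals $\sigma$.

**Lemma 3.6** *Let $\sigma$ be a nonzero singular value of $CB$. If $\beta\to0$, $\alpha$ is bounded and $d/\omega\to0$, then*
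$$h^{-1}\log\rho(\alpha)\ge d\sigma^2-\gamma_\sigma-o(1+d).$$

**Proof:** Put $\delta=1+d=o(\omega)$. It suffices to treat subsequences on which $1/\delta\to\theta\in[0,1]$. Note that $h\omega^2=2\alpha\beta d=o(\delta)$. In particular $h\omega\to0$ and $h\delta\to0$.

For bounded $w$, take $\lambda=1+hs$ with $s=i\sigma\omega+\delta w$. Then
$$g:=\sqrt m=\omega(1+2ds/\omega^2)^{-1/2}=\omega-i\sigma d+o(\delta).$$
Lemma 2.2 with $\mathcal D=\operatorname{diag}(I,gI)$ and $\Omega=\omega$ gives $\mathcal K=\omega X+\delta(Y+o(1))$, where
$$X=\begin{bmatrix}-i\sigma I&-P\\-Q&i\sigma I\end{bmatrix},\qquad Y=\begin{bmatrix}-wI-\theta A&i\sigma(1-\theta)P\\ i\sigma(1-\theta)Q&wI+\theta A^T\end{bmatrix}.$$
Hence
$$\mathcal K^2/\omega^2=X^2+(\delta/\omega)\big(XY+YX+o(1)\big),$$
and $X^2=I_2\otimes(PQ-\sigma^2I)$ is real and diagonal. We use first-order perturbation theory for its semisimple eigenvalues [5, Chapter II].

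Each nonzero diagonal entry $x$ of $X^2$ corresponds to an eigenvalue $\kappa$ of $\mathcal K$ with
$$|\operatorname{Re}\kappa|=\omega\sqrt{\max\{x,0\}}+O(\delta).$$
The remaining eigenvalues of $\mathcal K^2/(\omega\delta)$ converge, uniformly in $w$, to those of the compression of $XY+YX$ to $\ker X^2$. Let $A_\sigma^+$ and $A_\sigma^-$ be the symmetric and skew parts of $A_\sigma$. Direct multiplication shows that the compression equals
$$2i\sigma\,I_2\otimes\big((w-(1-\theta)\sigma^2)I+\theta A_\sigma^+\big)+2\sigma\theta\begin{bmatrix}i&1\\1&-i\end{bmatrix}\otimes A_\sigma^- .$$
The displayed $2\times2$ matrix is nilpotent, so triangularizing it makes the compression block triangular. Its eigenvalues, each taken twice, are
$$f_j(w)=2i\sigma\big(w-(1-\theta)\sigma^2+\theta\lambda_j(A_\sigma^+)\big).$$

Now $\chi(\mathcal K)=\frac12\sum|\operatorname{Re}\kappa|+\frac12\operatorname{Re}\operatorname{tr}\mathcal K$, and $\operatorname{tr}\mathcal K=o(\delta)$. Therefore hypothesis a of Lemma 3.4 holds with
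$$\Lambda=\sqrt{\omega\delta},\qquad \chi_0=\frac\omega2\sum_x\sqrt{\max\{x,0\}}.$$
Hypothesis c holds at $w_0=(1-\theta)\sigma^2-\theta\gamma_\sigma$.

For hypothesis b take
$$J=\begin{bmatrix}-I&iE\\-iE&I\end{bmatrix},\qquad E=\frac{P-Q}{2\sigma}.$$
Since $P$ and $Q$ are diagonal, $JX+X^*J=0$. Also $JY+Y^*J=2(\operatorname{Re}w)I+O(1+|\operatorname{Im}w|)$, which is positive definite on a unit disc with large real center.

Given $\varepsilon>0$, apply Lemma 3.4 on a rectangle in $\operatorname{Re}w>w_0-\varepsilon$ that contains $w_0$ and this disc. We obtain an eigenvalue with $|\lambda|\ge\operatorname{Re}\lambda\ge1+h\delta(w_0-\varepsilon)$. Since $\delta w_0=d\sigma^2-\gamma_\sigma+o(\delta)$, the lemma follows. □

**Proof of Theorem 3.1:** If the theorem were false, there would be a sequence of counterexamples for constants $c\to\infty$ and $\beta_0\to0$. Along it $\alpha/h\to\infty$, so Lemma 3.5 gives $CB\ne0$ and $d/\omega\to0$. Lemma 3.6 then gives
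$$0>h^{-1}\log\rho(\alpha)\ge d\sigma^2-\gamma_\sigma-o(1+d).$$
Thus $d$ and $-h^{-1}\log\rho(\alpha)$ are bounded. All three conclusions eventually hold, a contradiction. □

### 3.3 Convergence Proof

We prove Theorem 3.3 i. Under its hypotheses $h=O(\beta^2)$, so $h\omega^2\to0$. Lemma 3.6 bounds the upper limit of $-h^{-1}\log\rho(\alpha)$ by $\Gamma(d_0)$. Lemma 2.1 i with $x=e^{-h\eta}$, together with (3.1), bounds it by $\ell^{-1}(2/\alpha_0)$. The next lemma supplies the matching lower limit.

**Lemma 3.7** *Under the hypotheses of Theorem 3.3 i, let $\eta<\Gamma(d_0)$ and $\alpha_0\ell(\eta)<2$. Then eventually $\rho(\alpha)<e^{-h\eta}$.*

**Proof:** By the rank condition, (3.6) reads $P=Q=\Sigma$, with $\Sigma$ diagonal and positive semidefinite. For $q\in[0,1]$ consider the iteration with $\mathbf G^T\mathbf G$ replaced by $q\mathbf G^T\mathbf G$. Steps 1 and 2 concern any subsequence of such iterations having eigenvalues
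$$\lambda=e^{-h\eta'+i\psi},\qquad \eta'\le\eta,\quad\eta'\text{ bounded},\quad|\psi|\le\pi .$$

*Step 1: location of $\lambda$.* Put $\zeta=\lambda-1+\alpha\beta$ and $m=q\alpha/\zeta$. We have
$$|\zeta|\ge|\lambda|-(1-\alpha\beta)=\alpha\beta(1+o(1)).$$
Since $\mathbf I+m\mathbf G(z)^T\mathbf G(z)$ is singular, $q>0$, and (3.1) gives $|\zeta|\le\alpha_0\ell(\eta)+o(1)$. So $|\zeta|$ stays below a constant less than 2, and $\psi$ stays away from $\pm\pi$.

The inequality $|\lambda|\ge1-\alpha\beta$ gives $\cos(\arg\zeta)\ge-|\zeta|/(2-2\alpha\beta)$. Hence $\arg\zeta$ also stays away from $\pm\pi$. For the principal root $g=\sqrt m$ it follows that
$$g=O(\omega),\qquad \operatorname{Im}g=O\big(|g|\,|\sin\psi|/\beta\big). \tag{3.7}$$
After conjugation by $\operatorname{diag}(I,gI)$, Lemma 2.2 ii with $s=0$, applied to $\Psi^M$, gives
$$\Theta=Z\big(I+h\mathcal H_0+o(h)\big),\qquad\mathcal H_0=\begin{bmatrix}-A&-g\Sigma\\-g\Sigma&A^T\end{bmatrix}. \tag{3.8}$$
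By Lemma 2.2 i there is a nonzero orbit $x_{j+1}=\Theta x_j$ with $x_0=(0,p)$ and $x_N=(y,0)$.

*Step 2: an increasing form.* Let $W_1(t),W_2(t)$ be fixed smooth positive diagonal matrix functions on $[0,T]$. Define
$$J(t)=\begin{bmatrix}-W_1&E\\E^*&W_2\end{bmatrix},\qquad E=-\frac{h(gW_1-\bar gW_2)\Sigma}{e^{2i\psi}-1}.$$
We use this form in two situations:

- (I) $W_1\Sigma=W_2\Sigma=\Sigma$. If $\psi=0$, then $g$ is real and we set $E=0$.
- (II) $h|g|/|\sin\psi|\to0$.

In both situations $E$ and $dE/dt$ are $o(1)$. In situation (I) this follows from (3.7). The definition of $E$ gives
$$Z^*J(t+h)Z-J(t)=h\begin{bmatrix}-\dot W_1-2\eta'W_1&-(gW_1-\bar gW_2)\Sigma\\ *&\dot W_2-2\eta'W_2\end{bmatrix}+o(h),$$
where $*$ is determined by Hermitian symmetry. This matrix is $O(h\omega)$, so congruence with $I+h\mathcal H_0+o(h)$ changes it by $o(h)$. Moreover,
$$J\mathcal H_0+\mathcal H_0^*J=\begin{bmatrix}W_1A+A^TW_1-2\operatorname{Re}(gE)\Sigma&(gW_1-\bar gW_2)\Sigma+o(1)\\ *&AW_2+W_2A^T-2\operatorname{Re}(\bar gE)\Sigma\end{bmatrix}.$$
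The large off-diagonal terms cancel when the two increments are added.

For $\psi\ne0$ we have $(e^{2i\psi}-1)^{-1}=-\frac12-\frac i2\cot\psi$. Since $h|m|\to0$, this gives
$$-2\operatorname{Re}(gE)=h\cot\psi\,(\operatorname{Im}m)W_1\Sigma+o(1),\qquad -2\operatorname{Re}(\bar gE)=h\cot\psi\,(\operatorname{Im}m)W_2\Sigma+o(1).$$
The common scalar factor satisfies
$$h\cot\psi\,\operatorname{Im}m=-\frac{hq\alpha|\lambda|\cos\psi}{|\zeta|^2}\ge-2d_0-o(1).$$
Uniformly in $t$, and also when $\psi=0$, we conclude that
$$h^{-1}\big(\Theta^*J(t+h)\Theta-J(t)\big)\succeq\operatorname{diag}(D_1,D_2)-o(1)I, \tag{3.9}$$
where
$$\begin{aligned}D_1&=-\dot W_1+W_1A+A^TW_1-2(\eta'I+d_0\Sigma^2)W_1,\\ D_2&=\dot W_2+AW_2+W_2A^T-2(\eta'I+d_0\Sigma^2)W_2 .\end{aligned}$$
If $D_1$ and $D_2$ are uniformly positive definite, then $x_j^*J(jh)x_j$ increases with $j$. This is a contradiction, because the form is positive at $j=0$ and negative at $j=N$.

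*Step 3: a crude bound.* Take $W_1=W_2=I$, and fix $\eta_0\le\eta$ with $A+A^T\succ2(\eta_0I+d_0\Sigma^2)$. By Step 2, eventually no eigenvalue lies on the circle $|\lambda|=e^{-h\eta_0}$, for any $q\in[0,1]$. For $q=0$ the only possible eigenvalues are $0$ and $1-\alpha\beta$, and both lie inside this circle. By continuity in $q$, $\rho(\alpha)<e^{-h\eta_0}$.

If the lemma fails, there is therefore a subsequence of eigenvalues with $q=1$ and $\eta'\in[\eta_0,\eta]$. We exclude it in the remaining two steps.

*Step 4: high frequencies.* Suppose that (II) holds along a further subsequence. Take $W_1=e^{-Rt}I$ and $W_2=e^{Rt}I$ with a large constant $R$. Then $D_1$ and $D_2$ are uniformly positive definite, a contradiction.

*Step 5: the remaining frequencies.* Otherwise $\psi=O(h\omega)$. Then $\zeta=\alpha\beta(1+O(1/\omega))$ and $g=\omega+O(1)$, so
$$\Theta=I+h\big(\omega X+O(1)\big),\qquad X=\begin{bmatrix}-ivI&-\Sigma\\-\Sigma&ivI\end{bmatrix},\qquad v=\frac\psi{h\omega}=O(1).$$
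Partition the coordinates by the distinct eigenvalues $\sigma\ge0$ of $\Sigma$. Then $X$ is a direct sum of blocks $X_\sigma$ with $X_\sigma^2=(\sigma^2-v^2)I$.

Let $A^\circ$ be the block diagonal part of $A$, and put $\Delta=\operatorname{diag}(A^\circ-A,(A-A^\circ)^T)$. Define a bounded matrix $\Xi$ by $\Xi_{\sigma\sigma}=0$ and
$$\Xi_{\sigma\sigma'}=\frac{X_\sigma\Delta_{\sigma\sigma'}+\Delta_{\sigma\sigma'}X_{\sigma'}}{\sigma'^2-\sigma^2}\qquad(\sigma\ne\sigma').$$
Then $X\Xi-\Xi X=-\Delta$. With $\mathcal T=I+\Xi/\omega$ we get
$$\mathcal T^{-1}\Theta\mathcal T=\Theta-h\Delta+o(h).$$
This is of the form (3.8) with $A^\circ$ in place of $A$, so (3.9) applies to it.

Take $W_1=W_2=I$ on the range of $\Sigma$, and $W_1=e^{-Rt}I$, $W_2=e^{Rt}I$ on its kernel. This is situation (I). On each block with $\sigma>0$, both $D_1$ and $D_2$ are at least $2(\Gamma(d_0)-\eta)I$. On the kernel they are uniformly positive definite for large $R$.

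The form therefore increases along $\mathcal T^{-1}x_j$. Since $\mathcal T\to I$, it is still positive at $j=0$ and negative at $j=N$. This contradiction completes the proof. □

### 3.4 Bounds on the Speed-Up

Lemma 2.1 gives $2\beta/L\le-\log\rho_1\le c\beta$. For convergent $\alpha$ it also gives $\alpha\mu'\le1/2$, and hence $-\log\rho(\alpha)\le c\alpha\beta$. Therefore
$$S(\alpha)\le cN\alpha L. \tag{3.10}$$
Let $c_0$ be the constant of Theorem 3.1. Call a convergent step *small* if $\alpha\le c_0h$, and *large* otherwise. By (3.10), small steps have $S(\alpha)\le cTL$.

**Proof of Theorem 3.2:** By Lyapunov's theorem, $A$ is coercive in some inner product. Hence $\|\Phi^j\|\le ce^{-2\varepsilon j\tau}$ for some $\varepsilon>0$ depending only on $A$. Put $\hat h=\min\{h,1\}$. For $|z|\le e^{\varepsilon\hat h}$, the block (2.2) has norm at most $c\tau e^{-\varepsilon(k-l)\tau}$. Summing over the block diagonals gives
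$$\|\mathbf H(z)\|\le c\qquad\text{for }|z|\le e^{\varepsilon\hat h}. \tag{3.11}$$
In particular $L\le c$.

For the upper bounds, (3.10) and $\alpha L<2$ give $S\le cN$. Small steps have $S(\alpha)\le cT$. By Theorem 3.1, large steps have $S(\alpha)\le cT/\beta$. They can exist only if $CB\ne0$ and $h/(c_0\beta^2)<2/L$, which requires $N>T/(c\beta^2)$.

For the lower bound, let $\lambda$ be an eigenvalue with $|\lambda|\ge e^{-\varepsilon\hat h/2}$. Let $\mathbf u$ be a unit null vector in (2.3), and put $f(z)=\mathbf u^*\mathbf H(z)\mathbf u$. Then $\lambda-1+\alpha f(1/\lambda)=0$. Cauchy's estimate and (3.11) give
$$|f(1/\lambda)-f(1)|\le c|\lambda-1|/\hat h .$$
Choose $\alpha=\hat h/c_1$ with a sufficiently large constant $c_1$. Then $x=\alpha f(1)\in[\alpha\beta,1]$ and $|\lambda-1+x|\le|\lambda-1|/4$. It follows that $|\lambda-1|\le4x/3$ and $|\lambda|\le1-2x/3$. Thus
$$\rho(\alpha)\le\max\{e^{-\varepsilon\hat h/2},\,1-2\alpha\beta/3\},$$
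and $S(\alpha)\ge N\hat h/c=\min\{N,T\}/c$. □

**Proof of Theorem 3.3 ii:** Since $T$ is fixed, $L$ is bounded, so small steps have bounded speed-up. For $\nu>0$, the function $\eta-\Gamma(T\ell(\eta)/(4\nu))$ is continuous and increases strictly from $-\infty$ to $\infty$. Its zero $\eta_\nu$ is negative for $\nu<\nu_*$ and positive for $\nu>\nu_*$.

Consider a subsequence of large steps with $\rho(\alpha)<e^{-h\eta}$ for a fixed $\eta\ge0$. By Lemma 2.1 and Theorem 3.1, $\alpha$ and $d$ are bounded, and $h\to0$. We may assume $\alpha\to\alpha_0$ and $d\to d_0$. Since $\alpha d=T/(2N\beta^2)$, we have $\nu>0$ and $\alpha_0d_0=T/(2\nu)$.

Lemma 2.1 i and (3.1) give $\alpha_0\ell(\eta)\le2$, so $d_0\ge T\ell(\eta)/(4\nu)$. Lemma 3.6 now gives
$$\eta\le\Gamma(d_0)\le\Gamma\big(T\ell(\eta)/(4\nu)\big),$$
that is, $\eta\le\eta_\nu$.

If $\nu<\nu_*$, the case $\eta=0$ shows that eventually there are no large steps. Hence $S$ is bounded.

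If $\nu>\nu_*$, then $\tau\le h=O(\beta^2)$. So $\mu\sim\beta$, $L\to\ell(0)$, and
$$\beta S(\alpha)=\tfrac12T\ell(0)\big(-h^{-1}\log\rho(\alpha)\big)(1+o(1)).$$
The preceding argument gives $\limsup\beta S\le\frac12T\ell(0)\eta_\nu$. By part i, the fixed step $\alpha=2/\ell(\eta_\nu)$ attains this value in the limit. □

## 4 Examples

### 4.1 Disjoint Control and Observation Regions

In the finite volume example of [3, Section 4.2], control and observation act on disjoint sets of cells, so $CB=0$. Consider any such discretization that is stable and has nonzero transfer function. Under (2.1), Theorem 3.1 forces $\alpha\le cT/N$, and Theorem 3.2 gives a speed-up of order $\min\{N,T\}$ for all $N$.

This agrees qualitatively with the observation in [3] that doubling $T$ roughly doubles the useful number of processors. Our constants are not explicit, so we do not claim that the value of $\beta$ used there lies below $\beta_0$.

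### 4.2 Coinciding Control and Observation Regions

Let $B$ consist of the columns of the identity that belong to a set of cells, and let $C=B^T$. The rank condition holds, and the only singular value of $CB$ is $1$. The corresponding $\gamma$ is the least eigenvalue of the symmetric part of $B^TAB$. It is positive for every coercive discretization of an advection-diffusion-reaction operator. In that case $\nu_*=T\ell(0)/(4\gamma)$.

All constants are elementary for $A=B=C=1$ and $T=3\pi/4$. The singular value problem for the Volterra operator is
$$-y''+y=y/\ell,\qquad y(0)=0,\qquad y'(T)+y(T)=0.$$
Its first eigenfunction is $\sin t$. Hence $\ell(0)=1/2$ and $\nu_*=3\pi/32$.

If $N\beta^2\to1$, the window (3.2) is $3\pi/8<\alpha<4$. For small $\beta$ the method therefore converges with $\alpha=2$ and diverges with $\alpha=1$. By [3], it converges again for sufficiently small $\alpha$.

If $N\beta^2\to\infty$, then $\eta_\nu=1$ and $S\sim3\pi/(16\beta)$. With the asymptotically optimal step, $\rho(\alpha)^N\to e^{-3\pi/4}<0.1$. Asymptotically, the error then falls by more than a factor of ten in the parallel time of one serial gradient evaluation.

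## 5 Conclusions

For stable time-invariant systems satisfying (2.1), the parallel-in-time gradient-type method attains a speed-up proportional to $N$ until $N$ is of the order of the horizon. Further processors improve it by at most a constant factor until $N$ is of order $T/\beta^2$, and never by more than that if $CB=0$. Under the rank and damping conditions of Theorem 3.3, this plateau ends at a sharp threshold. The improvement comes from step sizes that a gap separates from the small steps covered by [3].

The second window requires very many subintervals, and our cost model ignores communication. We regard it as a structural property of the iteration rather than a practical recommendation. Communication costs could only strengthen the upper bounds on the speed-up.

The constants $c$ and $\beta_0$ come from compactness arguments and may depend on the spatial discretization. It remains to find mesh-independent constants, to treat the critical case $\nu=\nu_*$, and to determine exact rates when $CB\ne0$ but the rank condition fails.
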